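\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}

\title{The Round Complexity of Machine Learning and CPU Scheduling Co-Optimization over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consensus-type algorithms for joint CPU scheduling and machine learning (ML) rely on balanced link weights. This paper determines how many communication rounds the problem takes over directed, time-varying networks that need not be balanced. In each round, each of $n$ nodes broadcasts a quantized vector of polylogarithmic size and receives a weighted average of the vectors of its in-neighbours. The update rules and the memory of the nodes are unrestricted, and the network is chosen by an adversary who sees the messages. Up to polylogarithmic factors, reaching accuracy $\varepsilon$ takes $n\min\{n,\varepsilon^{-2}\}$ rounds with randomization. Deterministic algorithms take $n^2$ rounds even at constant accuracy. So do randomized algorithms whose final schedule must meet the resource-demand balance exactly. The same bounds hold if nodes receive the individual messages, provided that these have $O(\log\log n)$ bits, as under log-scale quantization. Thus no algorithm does essentially better than polling the nodes one at a time. The lower bounds follow from a simulation theorem: on a suitable network that is strongly connected in every round, two parties can simulate any algorithm with polylogarithmically many bits per $n$ rounds.
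\end{abstract}

\begin{highlights}
\item Upper and lower bounds that match up to logarithms for scheduling, learning and averaging over time-varying directed networks.
\item No linearity, span, anonymity or memory restriction on the algorithm.
\item Exact resource-demand feasibility raises the complexity from linear to nearly quadratic.
\item A general reduction from network rounds to two-party communication.
\end{highlights}

\begin{keyword}
Distributed optimization \sep directed networks \sep quantized consensus \sep computing resource scheduling \sep lower bounds
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec_intro}

A network of computing centers that trains a common model has to agree on the model and to divide a fixed CPU budget among its nodes. Doostmohammadian, Gabidullina and Rabiee \cite{source} pose these two tasks as one co-optimization problem. They propose dynamics in which each node updates its state from weighted sums of log-quantized messages. The budget is preserved at all times because the time-varying weights are symmetric, and directed networks are left as an open direction. Preservation extends to weight-balanced digraphs, even with one-bit messages \cite{lowbit}. In a general directed network, however, a node does not know who hears it. The question studied here is \textit{how many rounds scheduling and learning require over such a network, whatever algorithm the nodes run}.

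Both tasks contain averaging, whose convergence time is surveyed in \cite{survey}. Averaging takes $O(n\log(1/\varepsilon))$ rounds over fixed undirected graphs \cite{olshevsky} and $O(n^2\log(1/\varepsilon))$ rounds over time-varying balanced graphs \cite{noot}. For unbalanced digraphs, the row-stochastic method of \cite{xi} converges linearly, but it needs a fixed graph and $n$-dimensional messages. Without identifiers or out-degrees, deterministic averaging is impossible \cite{ht}. Two approaches work with short messages on all strongly connected sequences of digraphs. The inputs can be flooded one at a time, in about $n^2$ rounds \cite{klo}, or they can be estimated statistically, in about $n\varepsilon^{-2}$ rounds \cite{mas,klo,cblm}. Lower bounds are known for restricted algorithms: smooth single-state iterations \cite{ot}, linear-span methods \cite{kovalev} and token forwarding \cite{dutta}. Such restrictions matter, since network coding beats token forwarding \cite{hk}. For unrestricted algorithms, Blanc, Di Luna and Viglietta \cite{onebit} prove a nearly quadratic bound for recovering all the inputs with one-bit messages, a task with a long output. Kuhn and Oshman \cite{ko} prove that approximate counting in directed networks with $b$-bit messages needs $\Omega(\min\{n,\varepsilon^{-2}\}/b)$ rounds. We know of no published superlinear lower bound for averaging by unrestricted algorithms.

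This work shows that the two elementary approaches are optimal. If nodes receive weighted averages of $b$-bit vectors in $\mbb{R}^d$, every algorithm needs
\[
\frac{n\min\{n,\varepsilon^{-2}\}}{\mathrm{poly}(d,b,\log n)}
\]
rounds. The numerator becomes $n^2$, even for constant $\varepsilon$, if the algorithm is deterministic or if its schedule must be exactly feasible. The bounds hold for scalar quadratic costs, and a one-bit polling algorithm matches them for general costs. They also hold when nodes receive the individual messages, with $2^b$ in place of $d$. In that second model they give nothing for $b\geq\log_2 n$. The main contribution is a switching rule under which all communication across a cut compresses to few bits per $n$ rounds, although the cut is crossed in both directions in every round. The rule uses the halving algorithm of online learning \cite{littlestone} and a form of the halfspace containers of \cite{bkms}. Hiding a two-party problem in the overlap of two sets of nodes is an idea of \cite{ko}, and choosing links after seeing the messages follows \cite{dutta}.

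\textit{Paper Organization:} Section~\ref{sec_prob} defines the tasks and the communication models. Section~\ref{sec_alg} gives the polling algorithm and the hard network. Section~\ref{sec_analysis} proves the bounds. Section~\ref{sec_ex} applies them to familiar classes of algorithms, and Section~\ref{sec_con} concludes.

\textit{Notations:} $[q]=\{1,\dots,q\}$. The convex hull of $S$ is $\conv S$, and $\Delta(\alpha,\beta)$ is the Hamming distance. Points of a multiset are counted with multiplicity. The constants $c,C>0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Problem Formulation} \label{sec_prob}

We consider the co-optimization problem of \cite{source} with a scalar model and a normalized budget:
\begin{align} \label{eq_opt}
\min_{\mb{x},\mb{y}} ~ & \sum_{i=1}^{n} f_i(x_i) + g_i(y_i)\\ \nonumber
\text{s.t.} ~ & y_1=\dots=y_n\in[0,1], \qquad \sum_{i=1}^n x_i=n, \qquad x_i\in[0,2].
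\end{align}
Here $x_i$ is the CPU share of node $i$ and $y_i$ is its copy of the model. Only node $i$ knows $f_i$ and $g_i$.

\begin{ass} \label{ass_cost}
All costs are continuously differentiable, with $|f_i'|\leq 2$ and $|g_i'|\leq 2$. Each $f_i$ is $1$-strongly convex. The $g_i$ may be non-convex, but $\frac1n\sum_i g_i$ is $1$-strongly convex.
\end{ass}

Let $(\mb{x}^*,y^*)$ be the optimum. After $T$ rounds, node $i$ outputs $(x_i,y_i)$. We distinguish three tasks:
\begin{itemize}
\item \textit{$\varepsilon$-learning:} $|y_i-y^*|\leq\varepsilon$ for all $i$;
\item \textit{$\varepsilon$-scheduling:} $\frac1n\sum_i|x_i-x_i^*|\leq\varepsilon$;
\item \textit{feasible $\varepsilon$-scheduling:} in addition, $\sum_i x_i=n$ and $\mb{x}\in[0,2]^n$.
\end{itemize}
The last task asks for feasibility only at termination. This is weaker than the all-time feasibility of \cite{source}.

\subsection{CPU Scheduling Model and ML Objective}

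The lower bounds use only the quadratic CPU cost and the least-squares loss. Node $i$ has a value $v_i\in\{0,1\}$ and
\begin{equation} \label{eq_quad}
f_i(x)=\tfrac12(x-v_i)^2, \qquad g_i(y)=\tfrac12(y-v_i)^2 .
\end{equation}
These costs satisfy Assumption~\ref{ass_cost}. With $\bar v=\frac1n\sum_i v_i$, the optimum is
\begin{equation} \label{eq_star}
x_i^*=1+v_i-\bar v, \qquad y^*=\bar v .
\end{equation}
For these costs, $\varepsilon$-learning is the average consensus problem.

\subsection{Information Exchange}

The nodes know $n$ and have distinct identifiers in $[2n]$. In round $t$, node $i$ broadcasts a message $m_i(t)$ from a codebook $\mc{M}$ with $|\mc{M}|\leq 2^b$. Silence, if used, counts as a message. Messages and outputs are arbitrary functions of the node's identifier, its costs, its random bits and everything it has received. We treat two models of reception.
\begin{itemize}
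\item[(M)] \textit{Mixing.} Here $\mc{M}\subset\mbb{R}^d$, and node $i$ receives the exact vector $\sum_j w_{ij}(t)m_j(t)$ for a row-stochastic matrix $W(t)$. It is not told the individual weights. The digraph $\mc{G}(t)$ consists of the links $j\to i$ with $w_{ij}(t)\geq 1/(5d)$. Further links of smaller weight are allowed.
\item[(L)] \textit{List.} Node $i$ receives the multiset of the messages of its in-neighbours in a digraph $\mc{G}(t)$.
\end{itemize}
In neither model is a node told its out-neighbours or their number.

\begin{ass} \label{ass_net}
$\mc{G}(t)$ is strongly connected for every $t$. The network of round $t$ may depend on the costs and on the random bits drawn in rounds $1,\dots,t$.
\end{ass}

A randomized algorithm may draw private and shared bits in every round. It must succeed with probability at least $2/3$ against every such choice of networks. For a deterministic algorithm, this just means that it succeeds on every strongly connected sequence. The message size enters our bounds through
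\begin{equation} \label{eq_gamma}
\Gamma=\begin{cases}
d\,(b+\log n)\,(\log n+d^2\log 2d) & \text{in model (M)},\\
2^b\,(b+\log n)\log n & \text{in model (L)}.
\end{cases}
\end{equation}

\subsection{Convex Geometry}

We use Carath\'eodory's theorem and two other standard facts about a finite multiset $P\subset\mbb{R}^d$ \cite[Chapters 1 and 10]{matousek}. First, $P$ has a \textit{centerpoint}: a point $z$ such that every closed halfspace containing $z$ contains at least $|P|/(d+1)$ points of $P$. Second, for a family of sets of VC dimension $D$ and $0<\delta\leq\frac12$, there is a \textit{$\delta$-net}: a set of $O(D\delta^{-1}\log\delta^{-1})$ points of $P$ that meets every set of the family containing more than $\delta|P|$ points of $P$.

The next lemma says that a subset whose convex hull misses the centerpoint also misses a large set with a short description. It is a weak form of the container lemma of \cite{bkms}, and the proof follows their idea.

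\begin{lem} \label{lem_cut}
For every nonempty finite multiset $P\subset\mbb{R}^d$ there are a point $z(P)$ and a family $\mc{E}(P)$ of $2^{O(d^2\log 2d)}$ subsets of $\mbb{R}^d$ with the following properties. Each $E\in\mc{E}(P)$ contains at least $|P|/(2d+2)$ points of $P$. Each nonempty $S\subseteq P$ with $z(P)\notin\conv S$ is disjoint from some $E\in\mc{E}(P)$.
\end{lem}
\begin{proof}
Let $z=z(P)$ be a centerpoint and put $\delta=1/(2(d+1)(d+2))$. The sets $\{\phi>0\}\cap\{\psi\leq0\}$, with $\phi,\psi$ affine, have VC dimension $O(d)$. Let $N$ be a $\delta$-net for them, so that $|N|=O(d^3\log 2d)$.

For each $S$ as in the statement, choose an affine $\phi_S$ that is positive at $z$, negative on $S$ and nonzero on $P$. Scale it so that $|\phi_S|\geq1$ on $P$. Identify affine functions with their coefficient vectors. There are finitely many $S$, so all $\phi_S$ lie in one cube $[-\Lambda,\Lambda]^{d+1}$. The function $\phi_S$ belongs to the polytope
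\[
\{\psi\in[-\Lambda,\Lambda]^{d+1}:\ \psi(p)\geq1 \text{ for all } p\in N \text{ with } \phi_S(p)>0\}.
\]
Hence it is a convex combination of $d+2$ vertices $\psi_0,\dots,\psi_{d+1}$ of this polytope. Put $E_S=\bigcap_k\{\psi_k>0\}$. Then $\phi_S>0$ on $E_S$, so $E_S\cap S=\emptyset$.

The set $\{\phi_S>0\}$ contains the halfspace $\{\phi_S\geq\phi_S(z)\}$, and thus at least $|P|/(d+1)$ points. Each set $\{\phi_S>0\}\cap\{\psi_k\leq0\}$ misses $N$, so it contains at most $\delta|P|$ points. Therefore $E_S$ contains at least
\[
\Big(\frac1{d+1}-(d+2)\delta\Big)|P|=\frac{|P|}{2d+2}
\]
points of $P$.

Finally, each vertex is the unique solution of $d+1$ equations. Each equation either reads $\psi(p)=1$ with $p\in N$ or sets one coefficient to $\pm\Lambda$. This list of equations does not depend on $S$. So the family $\mc{E}(P)$ of all sets $E_S$ has at most $(|N|+2d+2)^{(d+1)(d+2)}$ members.
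\end{proof}

\section{The Proposed Algorithm and the Hard Network} \label{sec_alg}

\subsection{Upper Bound: Polling} \label{sec_poll}

With $\mc{M}=\{0,1\}$, a node in either model can tell whether some in-neighbour sent $1$. By Assumption~\ref{ass_net}, the OR of the nodes' bits can therefore be flooded in $n-1$ rounds. To \textit{poll} an identifier, the network floods whether it is present and then floods the binary digits of its owner's number. Absent identifiers give the number $0$. A poll at precision $\eta$ takes $O(n\log(1/\eta))$ rounds.

All nodes can thus obtain a common estimate, within $\eta$, of the mean of $n$ local numbers in $[-2,2]$. Deterministically, they poll all $2n$ identifiers. With randomization, they poll $O(\eta^{-2}\log(1/\delta))$ independent uniform identifiers at precision $\eta/4$ and double the sample mean. By Hoeffding's inequality, this fails with probability at most $\delta$.

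Algorithm~\ref{alg_poll} uses these estimates for bisection. In it,
\[
x_i(\lambda)=\argmin_{x\in[0,2]}\,\{f_i(x)-\lambda x\}.
\]
The algorithm uses only standard ideas, and its role is to show that the lower bounds are tight.

\begin{algorithm}[ht]
\textbf{Initialization:} $x_i=1$ for all $i$, and $\eta=\varepsilon/8$\;
\textbf{Bisection of $\psi$:} estimate $\psi$ at the midpoint within $\eta$. Return the midpoint if the estimate lies in $[-\eta,\eta]$ or the interval has length at most $\eta$. Otherwise repeat on the left half if the estimate is positive, and on the right half if it is negative\;
Get $y$ by bisection of $\psi_g(y)=\frac1n\sum_i g_i'(y)$ on $[0,1]$\;
Get $\lambda$ by bisection of $\psi_f(\lambda)=\frac1n\sum_i x_i(\lambda)-1$ on $[-2,2]$\;
\eIf{feasibility is required}{
Poll all $x_i(\lambda)$ at precision $\varepsilon/4$\;
Every node computes the same $\ell_1$-nearest feasible vector $\mb{x}$, and node $i$ returns $(x_i,y)$\;
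}{Node $i$ returns $(x_i(\lambda),y)$\;}
\caption{Co-optimization by polling}
\label{alg_poll}
\end{algorithm}

\subsection{Lower Bound: The Network} \label{sec_net}

Let $n\geq200$ and $q=\lfloor n/8\rfloor$, so that $8q\leq n\leq 9q$. The network has two sides, $A$ and $B$, and depends on two strings $\alpha,\beta\in\{0,1\}^q$. It has four kinds of nodes.
\begin{itemize}
\item \textit{Relays} $p_1,\dots,p_q$ form a binary tree with links $p_{\lfloor i/2\rfloor}\to p_i$ for $i\geq2$. A further $n-8q$ relays subdivide the link $p_1\to p_2$.
\item On each side $\sigma$, \textit{collectors} $c_1^\sigma,\dots,c_q^\sigma$ form a binary tree with links $c_i^\sigma\to c_{\lfloor i/2\rfloor}^\sigma$ for $i\geq2$.
\item On each side $\sigma$, \textit{gateways} $u_1^\sigma,\dots,u_q^\sigma$ have links $p_i\to u_i^\sigma\to c_i^\sigma$.
\item There are $4q$ \textit{potential data nodes} $(i,v,s)\in[q]\times\{0,1\}^2$. Those present in the network are the members of $D^A\cup D^B$, where
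\begin{align*}
D^A&=\{(i,1,\alpha_i),\ (i,0,\alpha_i):\ i\in[q]\},\\
D^B&=\{(i,1,\beta_i),\ (i,0,1-\beta_i):\ i\in[q]\}.
\end{align*}
A present node $(i,v,s)$ hears only $p_i$. It has a link to $c_i^\sigma$ if it belongs to $D^\sigma$.
\end{itemize}

The costs are \eqref{eq_quad}. Node $(i,v,s)$ has value $v$, and all other nodes have value $0$. For each $i$, exactly three data nodes are present. One of them has value $1$ if $\alpha_i=\beta_i$, and two do otherwise. So there are exactly $n$ nodes, and
\begin{equation} \label{eq_mean}
\bar v=\frac{q+\Delta(\alpha,\beta)}{n}\leq\frac14 .
\end{equation}
The $n+q$ possible nodes receive fixed distinct identifiers in $[2n]$.

The links described so far never change. In addition, in each round and on each side $\sigma$, one gateway is \textit{open}: it hears $c_1^\sigma$ and is heard by $p_1$. This completes the description in model (L).

In model (M), each side has in each round a probability vector $\pi^\sigma$ supported on at most $d+1$ of its gateways. The relay $p_1$ hears $u_j^\sigma$ with weight $\pi_j^\sigma/2$, and the open gateway is one of largest weight. Only the open gateway hears $c_1^\sigma$. Every node other than $p_1$ weights its in-neighbours equally.

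\subsection{Lower Bound: The Switching Rule} \label{sec_rule}

Fix a deterministic algorithm with $T$ rounds. We may assume that its rules are defined for every sequence of receptions.

Let $z^\sigma(t)$ be the contribution of side $\sigma$ to what $p_1$ hears in round $t$. It is the $\pi^\sigma$-average of the gateways' messages in model (M), and the message of the open gateway in model (L). Call the sequence of pairs $(z^A(t),z^B(t))$ the \textit{public history}. The public history before round $t$ determines the round-$t$ messages of all relays. It also determines the message that each potential data node sends if it is present. The aim of the rule is to make the public history predictable.

Put $R=\lfloor T/q\rfloor+1$. A gateway is \textit{available} if it has been open fewer than $R$ times so far. Since $T<qR$, each side always has an available gateway. The \textit{record} of a gateway is the set of pairs $(t,m)$ such that it was open in round $t$ and $c_1^\sigma$ sent $m$ in that round. The messages of a gateway are determined by its identifier, the public history and its record.

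A \textit{hypothesis} for side $\sigma$ is a pair $(j,\varrho)$. Here $j\in[q]$, and $\varrho\subset[T]\times\mc{M}$ has fewer than $R$ elements, all with distinct times. Its \textit{prediction} for round $t$ is the message that $u_j^\sigma$ would send, given the public history, if its record consisted of the elements of $\varrho$ with times before $t$. Let $\mc{H}_0$ be the set of all hypotheses. For $T\leq n^2$,
\begin{equation} \label{eq_H}
\ln|\mc{H}_0|\leq\ln q+R\ln(1+2^bT)=O\big((1+T/n)(b+\log n)\big).
\end{equation}

Algorithm~\ref{alg_rule} maintains a set of hypotheses for each side and uses it to propose a \textit{target} $z$ for $z^\sigma(t)$. A set $S$ of messages \textit{realizes} $z$ if $z\in\conv S$ in model (M), or $z\in S$ in model (L). In model (M), $z(P)$ and $\mc{E}(P)$ come from Lemma~\ref{lem_cut}, and we put $\gamma=1/(2d+2)$. In model (L), $z(P)$ is a most frequent element of $P$, the only member of $\mc{E}(P)$ is $\{z(P)\}$, and $\gamma=2^{-b}$. In both models, each member of $\mc{E}(P)$ contains at least $\gamma|P|$ points of $P$, and a nonempty $S\subseteq P$ that does not realize $z(P)$ is disjoint from some member. All choices are made by fixed tie-breaking rules.

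\begin{algorithm}[ht]
\textbf{Initialization:} $\mc{H}^A=\mc{H}^B=\mc{H}_0$\;
\For{$t=1,\dots,T$ and $\sigma=A,B$}{
Let $S$ be the set of round-$t$ messages of the available gateways of side $\sigma$\;
Let $P$ be the multiset of round-$t$ predictions of $\mc{H}^\sigma$\;
\While{$S$ does not realize $z(P)$}{
\textbf{Reject:} choose $E\in\mc{E}(P)$ disjoint from $S$, delete from $\mc{H}^\sigma$ all hypotheses whose prediction lies in $E$, and update $P$\;
}
\textbf{Accept:} choose the links of side $\sigma$, using available gateways only, so that $z^\sigma(t)=z(P)$\;
}
\caption{The switching rule}
\label{alg_rule}
\end{algorithm}

In model (M), Carath\'eodory's theorem shows that $d+1$ gateways suffice in the accepting step.

\section{Analysis of Complexity, Feasibility and Optimality} \label{sec_analysis}

We first check that the network is admissible and that rejections are rare. We then turn this into a two-party protocol and derive the bounds.

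\begin{lem} \label{lem_adm}
(\textbf{admissibility}) In every round, the network of Section~\ref{sec_net} is strongly connected and has diameter $O(\log n)$.
\end{lem}
\begin{proof}
The relay $p_1$ reaches all relays, and through them all data nodes, gateways and collectors. Conversely, every node reaches a collector on some side $\sigma$, and from there it reaches $c_1^\sigma$, the open gateway and $p_1$. All these paths can be taken of length $O(\log n)$. In model (M), an open gateway has weight at least $1/(2d+2)\geq1/(5d)$ at $p_1$. Every other node has at most five in-neighbours. So all the links used belong to $\mc{G}(t)$.
\end{proof}

\begin{lem} \label{lem_rej}
(\textbf{few rejections}) Algorithm~\ref{alg_rule} is well defined, and each side makes at most $\gamma^{-1}\ln|\mc{H}_0|$ rejections in total.
\end{lem}
\begin{proof}
Consider any moment in round $t$ and an available gateway $u_j^\sigma$, with current record $\varrho$. Then $|\varrho|<R$, so $(j,\varrho)\in\mc{H}_0$. In every round $t'\leq t$, this hypothesis predicts the message that the gateway actually sends. The gateway was also available in round $t'$. So this message belonged to $S$, and hence to no set $E$ used for a deletion in that round. Therefore $(j,\varrho)$ is still in $\mc{H}^\sigma$.

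It follows that $\emptyset\neq S\subseteq P$ at all times. So a suitable $E$ exists at every rejection, and $\mc{H}^\sigma$ never becomes empty. Each rejection deletes at least a fraction $\gamma$ of $\mc{H}^\sigma$. After $M$ rejections we therefore have $1\leq(1-\gamma)^M|\mc{H}_0|$.
\end{proof}

\begin{theorem} \label{thm_sim}
(\textbf{simulation}) Fix a deterministic algorithm with $T\leq n^2$ rounds, and run it on the network of Sections~\ref{sec_net} and~\ref{sec_rule}. There is a deterministic protocol between Alice, who holds $\alpha$, and Bob, who holds $\beta$, that exchanges at most
\begin{equation} \label{eq_K}
K=C\,\Gamma\,(1+T/n)
\end{equation}
bits and has the following properties. Its transcript determines the outputs of all relays, and the output that each of the $4q$ potential data nodes gives if present. The transcript and $\alpha$ determine the outputs of the collectors and gateways of side $A$. The same holds for $\beta$ and side $B$.
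\end{theorem}
\begin{proof}
The collectors and gateways of side $A$ hear only one another, the relays and the nodes of $D^A$. Given the public history, Alice can therefore simulate them and carry out Algorithm~\ref{alg_rule} for side $A$. Bob can do the same for side $B$. It suffices to give a protocol whose transcript determines the public history.

Order the steps as $(1,A),(1,B),(2,A),\dots$. We maintain that the transcript so far determines the current step, the targets accepted before it, and the sets $\mc{H}^A$ and $\mc{H}^B$. If no further rejection occurred, these data would determine all remaining targets. Each party runs its own side against this sequence of targets. It announces the first step at which it would reject, or that there is none.

If neither party would reject, the sequence is the true one and the protocol ends. Otherwise, by induction on the steps, the true run accepts at every step before the earliest announced step, and it rejects there. The party concerned sends the index of its set $E$ in $\mc{E}(P)$. Both parties know $P$, so both perform the deletion. They then repeat the procedure from this step.

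By Lemma~\ref{lem_rej}, there are at most $2\gamma^{-1}\ln|\mc{H}_0|+1$ repetitions. Each costs $O(\log n+d^2\log 2d)$ bits in model (M) and $O(\log n)$ bits in model (L). Together with \eqref{eq_H}, this gives \eqref{eq_K}.
\end{proof}

\begin{rem}
A cut argument on a fixed network, such as that of \cite{ko}, pays for one message in every round. It cannot give a superlinear bound from a two-party problem with $O(n)$ input bits. Theorem~\ref{thm_sim} pays $O(\Gamma)$ bits for every $n$ rounds. The reason is that the messages of $c_1^\sigma$ are spread over $q$ gateways, so each gateway has a short record.
\end{rem}

The next lemma shows that an exactly feasible schedule is expensive for the two parties.

\begin{lem} \label{lem_feas}
(\textbf{feasibility}) Let $\varepsilon\leq1/100$, and let $\alpha,\beta$ be independent and uniform. In the setting of Theorem~\ref{thm_sim}, the algorithm achieves feasible $\varepsilon$-scheduling with probability at most $\frac12+2^Ke^{-q/24}$.
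\end{lem}
\begin{proof}
The transcripts partition the pairs $(\alpha,\beta)$ into at most $2^K$ product sets. Fix one of them, $\mc{R}=\mc{A}\times\mc{B}$. It suffices to prove
\begin{equation} \label{eq_rect}
\Pr[\mc{R}\text{ and success}]\leq\tfrac12\Pr[\mc{R}]+e^{-q/24}.
\end{equation}
On $\mc{R}$, each potential data node $(i,v,s)$ has a fixed CPU output $\xi(i,v,s)$. Put
\[
a_i=\xi(i,1,0)+\xi(i,1,1)-\xi(i,0,0)-\xi(i,0,1).
\]

\textit{Case 1: $a_i=0$ for $r\geq q/2$ indices.} Here accuracy fails. By \eqref{eq_star} and \eqref{eq_mean}, the optimal share is at least $7/4$ for a node of value $1$ and at most $1$ for a node of value $0$. Call a potential data node \textit{bad} if $v=1$ and $\xi\leq11/8$, or if $v=0$ and $\xi\geq11/8$. A bad node that is present has error at least $3/8$.

If $a_i=0$, at least one of the four nodes with index $i$ is bad. Pick one for each such $i$. For uniform $(\alpha,\beta)$, without conditioning on $\mc{R}$, these $r$ nodes are present independently, each with probability $3/4$. By Hoeffding's inequality, fewer than $r/2$ of them are present with probability at most $e^{-r/8}\leq e^{-q/16}$. For every other pair in $\mc{R}$, the total error is at least $3q/32\geq n/96>\varepsilon n$. This gives \eqref{eq_rect}.

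\textit{Case 2: $a_i\neq0$ for at least $q/2$ indices.} Here feasibility fails. The total output of the data nodes is the sum over $D^A$, plus the sum over $D^B$, minus the sum over $D^A\cap D^B$. For each $i$, the intersection has one node. It is $(i,1,\alpha_i)$ if $\alpha_i=\beta_i$, and $(i,0,\alpha_i)$ otherwise. The output of this node equals $a_i\alpha_i\beta_i$ plus an affine function of $(\alpha_i,\beta_i)$. By Theorem~\ref{thm_sim}, there are therefore real functions $F$ and $G$ such that, on $\mc{R}$,
\[
Z:=n-\sum_j x_j=\sum_{i=1}^q a_i\alpha_i\beta_i+F(\alpha)+G(\beta).
\]
For every real $\theta$, the indicator of $Z=0$ is at most $(1+\cos\theta Z)/2$. Hence
\begin{equation} \label{eq_cos}
\Pr[\mc{R}\text{ and }Z=0]\leq\tfrac12\Pr[\mc{R}]+\tfrac12\,\big|\mbb{E}[1_{\mc{R}}\,e^{\mathrm{i}\theta Z}]\big|.
\end{equation}
The expectation equals $\mb{u}^\top(M_1\otimes\dots\otimes M_q)\mb{w}$, where
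\[
M_i=\frac12\begin{pmatrix}1&1\\1&e^{\mathrm{i}\theta a_i}\end{pmatrix},\qquad
\mb{u}_\alpha=\frac{1_{\mc{A}}(\alpha)e^{\mathrm{i}\theta F(\alpha)}}{2^{q/2}},\qquad
\mb{w}_\beta=\frac{1_{\mc{B}}(\beta)e^{\mathrm{i}\theta G(\beta)}}{2^{q/2}}.
\]
The vectors $\mb{u}$ and $\mb{w}$ have Euclidean norm at most $1$. Computing $M_iM_i^*$ gives
\[
\|M_i\|^2=\frac{1+|\cos(\theta a_i/2)|}{2}\leq\exp\Big(-\frac{1-|\cos(\theta a_i/2)|}{2}\Big).
\]
If $a_i\neq0$, the mean of $|\cos(\theta a_i/2)|$ over $\theta\in[0,\Theta]$ tends to $2/\pi<2/3$ as $\Theta\to\infty$. So some $\theta$ satisfies $\sum_i(1-|\cos(\theta a_i/2)|)\geq q/6$. For this $\theta$ we have $\prod_i\|M_i\|\leq e^{-q/24}$, and \eqref{eq_cos} gives \eqref{eq_rect}.
\end{proof}

We also need the Gap-Hamming bound of Chakrabarti and Regev.

\begin{lem} \label{lem_ghd}
\cite{cr} Suppose that Alice and Bob hold strings in $\{0,1\}^k$ whose Hamming distance is either at most $k/2-\sqrt k$ or at least $k/2+\sqrt k$. Every public-coin protocol that decides which case holds, with probability at least $2/3$ on each such pair, exchanges $\Omega(k)$ bits.
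\end{lem}

\begin{theorem} \label{thm_lower}
(\textbf{lower bounds}) Let $n\geq200$ and $0<\varepsilon\leq10^{-3}$. Consider a $T$-round algorithm, in model (M) or (L), that works under Assumption~\ref{ass_net} for the costs \eqref{eq_quad}. Let $\Gamma$ be as in \eqref{eq_gamma}.
\begin{itemize}
\item[(i)] If it is randomized and achieves $\varepsilon$-learning or $\varepsilon$-scheduling, then $T\geq c\,n\min\{n,\varepsilon^{-2}\}/\Gamma$.
\item[(ii)] If it is deterministic and achieves $\varepsilon$-learning or $\varepsilon$-scheduling, then $T\geq c\,n^2/\Gamma$.
\item[(iii)] If it is randomized and achieves feasible $\varepsilon$-scheduling, then $T\geq c\,n^2/\Gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that $T>n/4$. On a fixed directed ring, compare two instances run with the same random bits. In one, all values are $0$. In the other, $\lceil n/2\rceil$ consecutive nodes have value $1$. If $T\leq n/4$, at least $n/4-1$ nodes of value $0$ give the same outputs in both runs. Their optimal outputs differ by at least $1/2$, so the two runs cannot both succeed. This contradicts success probability $2/3$.

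We may also assume $T\leq n^2$. Then \eqref{eq_K} gives $K=O(\Gamma T/n)$, and it remains to bound $K$ from below. In a successful run, the transcript determines $\bar v$ within $9\varepsilon$. For learning, take the output $y$ of $p_1$. For scheduling, take $1$ minus the mean CPU output of $p_1,\dots,p_q$. By \eqref{eq_star}, its error is at most $\varepsilon n/q\leq9\varepsilon$.

(i) Use the random bits of all possible nodes as public coins, and apply Theorem~\ref{thm_sim} for each value of these bits. In round $t$, Algorithm~\ref{alg_rule} uses only messages and predictions of rounds up to $t$. So it uses no future random bits, and Assumption~\ref{ass_net} holds by Lemma~\ref{lem_adm}.

Put $k=\min\{q,\lfloor(200\varepsilon)^{-2}\rfloor\}$. Given two strings of length $k$, form $\alpha$ and $\beta$ by repeating each bit $\lfloor q/k\rfloor$ times and padding with zeros. By \eqref{eq_mean}, the values of $\bar v$ in the two cases of Lemma~\ref{lem_ghd} are separated by at least
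\[
\frac{2\sqrt k\,\lfloor q/k\rfloor}{n}\geq\frac{q}{n\sqrt k}\geq\frac{200\,\varepsilon}{9}>18\varepsilon .
\]
So the protocol decides the case with probability at least $2/3$. Hence $K=\Omega(k)=\Omega(\min\{n,\varepsilon^{-2}\})$.

(ii) By the Gilbert--Varshamov bound, there are $2^{\Omega(q)}$ strings in $\{0,1\}^q$ with pairwise distances at least $q/4$. Suppose that, for two of them, the inputs $(\alpha,\alpha)$ and $(\alpha',\alpha')$ give the same transcript. Then $(\alpha,\alpha')$ gives it too. But the values of $\bar v$ for $(\alpha,\alpha)$ and $(\alpha,\alpha')$ differ by at least $q/(4n)\geq1/36>18\varepsilon$, a contradiction. So there are $2^{\Omega(q)}$ transcripts, and $K=\Omega(n)$.

(iii) As in (i), the switching rule satisfies Assumption~\ref{ass_net}. By averaging, we can fix the random bits so that the algorithm succeeds on at least $2/3$ of the pairs $(\alpha,\beta)$. Lemma~\ref{lem_feas} gives $2^K\geq e^{q/24}/6$. So $K=\Omega(n)$ for large $n$. For bounded $n$, the claim follows from $T>n/4$.
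\end{proof}

\begin{theorem} \label{thm_upper}
(\textbf{optimality}) Under Assumptions~\ref{ass_cost} and~\ref{ass_net}, let $0<\varepsilon\leq10^{-3}$. Algorithm~\ref{alg_poll} uses one-bit messages in either model. Its randomized version achieves $\varepsilon$-learning and $\varepsilon$-scheduling in $O(n\varepsilon^{-2}\log^3(1/\varepsilon))$ rounds. Its deterministic version achieves all three tasks in $O(n^2\log^2(1/\varepsilon))$ rounds, with a schedule that is feasible at all times. Hence all three bounds of Theorem~\ref{thm_lower} are tight up to a factor $O(\Gamma\log^3(1/\varepsilon))$.
\end{theorem}
\begin{proof}
Each bisection uses $O(\log(1/\varepsilon))$ estimates. In the randomized version, take $\delta=c/\log(1/\varepsilon)$, so that all estimates are accurate with probability at least $2/3$. This event does not depend on the network. The round counts follow from Section~\ref{sec_poll}.

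Whenever a bisection continues, its estimate has the correct sign, so the solution stays in the interval. For $\psi_g$, the returned point satisfies $|y-y^*|\leq\eta$ or $|\psi_g(y)|\leq2\eta$. In the second case, strong convexity gives $|y-y^*|\leq2\eta$.

Each $x_i(\lambda)$ is nondecreasing and $1$-Lipschitz, with $x_i(-2)=0$ and $x_i(2)=2$. So $\psi_f$ has a zero $\lambda^*$, and $x_i^*=x_i(\lambda^*)$. The returned $\lambda$ satisfies $|\psi_f(\lambda)|\leq2\eta$. All the differences $x_i(\lambda)-x_i^*$ have the same sign, so
\[
\frac1n\sum_i|x_i(\lambda)-x_i^*|=|\psi_f(\lambda)|\leq\varepsilon/4 .
\]
After the final poll, the mean error is at most $\varepsilon/2$. Since $\mb{x}^*$ is feasible, passing to a nearest feasible vector at most doubles it. The nodes hold the feasible shares $x_i=1$ until the last round, and then they switch together.
\end{proof}

\section{Examples} \label{sec_ex}

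\textbf{Log-quantized gradient tracking:} For a scalar model, the dynamics of \cite{source} exchange three quantized numbers and use them only through weighted sums. Any discretization in which these numbers have $O(\log n)$ bits therefore falls under model (M), with $d=3$ and $\Gamma=O(\log^2n)$. By Theorem~\ref{thm_lower}, an extension to directed networks that returns a feasible schedule of accuracy $10^{-3}$ needs $\Omega(n^2/\log^2n)$ rounds. Momentum, error feedback, dithering and any fixed number of further tracking variables leave this bound unchanged.

If the quantizer has a fixed level and covers magnitudes between $n^{-O(1)}$ and $n^{O(1)}$, it has $O(\log n)$ output values. Then $2^b$ is polylogarithmic. So the bound persists, up to logarithms, even if a node sees each neighbour's message separately.

\textbf{Linearly convergent consensus:} Suppose that an averaging algorithm has error at most $n^{O(1)}e^{-t/\tau}$ after $t$ rounds, with probability at least $2/3$. Theorem~\ref{thm_lower}(i) with $\varepsilon=10^{-3}n^{-1/2}$ gives $\tau=\Omega(n^2/(\Gamma\log n))$. On fixed undirected graphs, in contrast, $\tau=O(n)$ is possible \cite{olshevsky}.

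\textbf{Randomized estimation:} The methods of \cite{mas,cblm} compute $O(\varepsilon^{-2})$ minima of random numbers. After rounding, a minimum can be flooded bit by bit in either model. Theorem~\ref{thm_lower}(i) shows that the resulting time $n\varepsilon^{-2}$ is optimal up to logarithms for $\varepsilon\geq n^{-1/2}$. In particular, the $\varepsilon^{-2}$ floods cannot be pipelined into $n+\varepsilon^{-2}$ rounds.

\section{Conclusions} \label{sec_con}

\subsection{Concluding Remarks}

With short messages over time-varying directed networks, the complexity of problem \eqref{eq_opt} is that of polling. Up to logarithms, it is $n\min\{n,\varepsilon^{-2}\}$ rounds if both randomization and a small imbalance are acceptable, and $n^2$ rounds otherwise. At constant accuracy, exact feasibility alone therefore costs a factor of nearly $n$. The hard networks have logarithmic diameter in every round, and all but at most $2d+4$ of their links are fixed (all but four in the list model).

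\subsection{Future Directions}

Three cases remain outside these results. The first is the list model with messages of $\log_2n$ bits or more, where no two gateways need send the same message. The second is that of networks that are balanced, or whose nodes know their out-degrees. There a node can split its value among its listeners, and the overlap of $D^A$ and $D^B$ is no longer an obstacle. The third is that of randomized algorithms facing a network that is fixed before the random bits are drawn. Our deterministic bounds hold for such networks, but our randomized bounds need an adversary who sees the bits.

\end{document}
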